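# The Deployment Complexity of Nash Equilibria in Performative Games

Claude

*Autonomous unpublished manuscript*

## Abstract

In a performative game, the decisions of all players shift the data that each of them learns from. Retraining leads to a performative stable equilibrium (PSE), and Yan and Cao (2024) bounded its distance to the Nash equilibrium (NE). This paper determines how many deployments are needed to close that distance. For every influence network, we characterize the smallest worst-case distance to the NE attainable with $K$ feasible deployments, up to logarithmic factors and the condition number of the game. The answer is the error of a weighted rank-$(K-1)$ approximation of the identity matrix, and the PSE–NE bound is the case $K=1$. The lower bound covers all adaptive randomized algorithms. We then evaluate the answer on almost every network with a given weight profile. With $\Delta$ random influencers per player and $K\lesssim\Delta/\log^3n$, no deterministic algorithm improves on the PSE guarantee by more than a constant factor, whereas randomization gains a factor of about $\sqrt K$. On general networks, the number of deployments at which interference between players disappears is exactly one plus the minrank, the graph parameter of linear index coding. It can be exponentially smaller than what turn-taking or independent exploration requires.

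## 1 Introduction

A deployed model often changes the population it serves. Performative prediction (Perdomo et al., 2020) describes this by a map from decisions to data distributions. The map is unknown, and it can be observed only by deploying a decision and waiting for the population to respond. A platform may collect millions of samples under one price schedule, yet be able to change the schedule only a few dozen times. Deployments are therefore a resource distinct from samples (Mendler-Dünner et al., 2020).

With several decision makers, such as firms serving overlapping markets, each player's data respond to the decisions of many others (Narang et al., 2023; Wang et al., 2023). Players who keep retraining on current data reach a PSE. This is generally not an NE, because each player ignores the effect of its own decision on its own data. Yan and Cao (2024) studied such games under coupled constraints. They bounded the distance between the two equilibria by a multiple of

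$$\Gamma:=\Big(\sum_{i=1}^nG_i^2\varepsilon_i^2p_{ii}\Big)^{1/2}.\tag{1}$$

Here $G_i$ is a Lipschitz constant of player $i$'s cost, $\varepsilon_i$ is the sensitivity of its data, and $p_{ij}$ is the influence of player $j$ on those data. Their algorithm computes the PSE, since the NE depends on the unknown maps.

To get closer to the NE, each player must measure its own effect while the others are also experimenting. The cross-influences $p_{ij}$, which do not appear in (1), then become the obstacle. *How close to the NE can the players get with $K$ deployments? Which property of the influence network decides this? When is the PSE already the best possible answer?* Our contributions are as follows.

- **A characterization for every network.** We define a quantity $r_K$ by a low-rank approximation problem, with $r_1=\Gamma$. In $\mu$-strongly monotone games, no algorithm with $K$ deployments guarantees a distance below $r_K/\mu$, up to a factor $O(\sqrt{\log n})$ (Theorem 3.3). An algorithm that never violates the constraints reaches distance $2r_K/\mu+\delta$ with $O(K\log(1/\delta))$ deployments at fixed condition number. For location families with data of fixed dimension, $K+O(\log(1/\delta))$ deployments suffice (Theorem 4.1).

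- **An explicit law for almost all networks.** For any weight profile assigned at random, $r_K^2$ behaves like the $K$th largest cross-influence divided by $K$. For deterministic algorithms, the sum of all smaller influences takes its place (Theorem 5.2). The proof rests on a rank lower bound for matrices that fit a random graph only approximately.

- **An exact threshold.** Interference can be removed at no cost in the statistical rate if and only if $K$ exceeds a minrank (Theorem 5.3). On some networks $\log_2n+1$ deployments do this, while turn-taking and independent exploration need $n^{\Omega(1)}$. Under market-clearing constraints, an explicit part of the gap can never be closed (Proposition 5.5).

**Related Work:** Narang et al. (2023) learn the NE by estimating a location family or by random perturbations, and Zhang et al. (2026) study efficient inference for performative equilibria. These works measure accuracy against the number of samples. To our knowledge, no lower bound on deployments in terms of the influence network was known. The technically closest work concerns learning a matrix from matrix–vector products (Amsel et al., 2024) and interference management in wireless networks (Jafar, 2014). Appendix A gives a fuller comparison and credits the ideas we borrow.

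## 2 Problem Formulation

There are $n\ge2$ players. Player $i$ chooses $\theta_i$ in a compact convex set $\Omega_i\subset\mathbb R^d$ with nonempty interior. Write $\Omega=\prod_i\Omega_i$, and let $E_i\in\mathbb R^{d\times nd}$ select the $i$th block of a profile $\theta$. Continuous convex functions $g_i$ define the feasible set

$$\Theta:=\Big\{\theta\in\Omega:\ \sum_ig_i(\theta_i)\preceq0\Big\},$$

which is nonempty and has diameter $D$. Player $i$ has cost $J_i(\xi_i;\theta)$ and data $\xi_i\sim\mathcal D_i(\theta)$ in $\mathbb R^q$. Put

$$f_i(x,\theta):=\mathbb E_{\xi_i\sim\mathcal D_i(x)}J_i(\xi_i;\theta).$$

Player $i$ minimizes its performative risk $f_i(\theta,\theta)$. The pseudogradient $F$ of the game has blocks

$$F_i(\theta)=\nabla_{\theta_i}f_i(\theta,\theta)+E_i\nabla_xf_i(\theta,\theta),\tag{2}$$

where $\nabla_x$ and $\nabla_{\theta_i}$ act on the first and second argument. Throughout, $\|\cdot\|$ is the Euclidean or operator norm.

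**Assumption 2.1.** Each $J_i$ is $G_i$-Lipschitz in $\xi_i$, with $G_i>0$. For a row-stochastic influence matrix $P=(p_{ij})$ and all $\theta,\theta'\in\Omega$, the Wasserstein-1 distance satisfies

$$\mathcal W_1(\mathcal D_i(\theta),\mathcal D_i(\theta'))\le\varepsilon_i\Big(\sum_jp_{ij}\|\theta_j-\theta_j'\|^2\Big)^{1/2}.$$

**Assumption 2.2.** Each $f_i$ is continuously differentiable, and $\nabla_xf_i$ is $\Lambda$-Lipschitz in $x$.

**Assumption 2.3.** $F$ is $\mu$-strongly monotone and $L$-Lipschitz on $\Theta$. We write $\kappa=L/\mu$.

Assumption 2.1 is the sensitivity model of Wang et al. (2023) and Yan and Cao (2024). The other two assumptions make the performative game smooth and strongly monotone. Our deployment bounds do not depend on $\Lambda$.

Coupled constraints can create many equilibria. By *the NE* we mean the variational one, at which all players share a multiplier. It is the unique $\theta^{\rm ne}\in\Theta$ with $\langle F(\theta^{\rm ne}),\theta-\theta^{\rm ne}\rangle\ge0$ for all $\theta\in\Theta$ (Facchinei and Pang, 2003). A PSE solves the same inequality with the last term of (2) dropped. The dropped terms have total norm at most $\Gamma$ (Lemma C.1). Adding the two inequalities thus gives the bound of Yan and Cao in the form

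$$\|\theta^{\rm pse}-\theta^{\rm ne}\|\le\Gamma/\mu.\tag{3}$$

An algorithm knows the costs, $\Theta$, $P$ and the constants above, but not the maps $\mathcal D_i$. A *deployment* of $\theta\in\Theta$ returns $N$ fresh independent samples from each $\mathcal D_i(\theta)$. When $N=\infty$ it returns the distributions themselves, as in repeated risk minimization. Algorithms may adapt, randomize and pool all observations. The *error* of an output $\hat\theta$ is $(\mathbb E\|\hat\theta-\theta^{\rm ne}\|^2)^{1/2}$. We do not count messages or computation.

In a *location game*, $\xi_i=\zeta_i+A_i\theta$, where $A_i$ and the law of $\zeta_i$ are unknown, $\operatorname{Cov}(\zeta_i)\preceq\sigma^2I$, and $J_i$ has a Lipschitz gradient. A location game is *separable* if $J_i(\xi_i;\theta)=\varphi_i(\theta)+\beta_i^\top\xi_i$. Its PSE is then known in advance. We write $s=\sigma/\sqrt N$, with $s=0$ when $N=\infty$.

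## 3 Distance to the NE after $K$ Deployments

This section introduces the quantity that governs the problem and shows that no algorithm can beat it. Let

$$W_i:=G_i^2\varepsilon_i^2\operatorname{diag}(p_{i1}I_d,\dots,p_{in}I_d).$$

**Definition 3.1 (Design).** A $K$-design consists of points $x^1,\dots,x^K\in\Theta$ and weights $w_i^t\in\mathbb R^d$ with $\sum_tw_i^t=0$ for each $i$. Its measurement matrices and residuals are

$$M_i:=\sum_{t=1}^Kw_i^t(x^t)^\top,\qquad R_i:=(M_i-E_i)W_i^{1/2}.$$

Suppose player $i$ observes an affine function $c+a^\top x$ at the design points. Its weighted sum of observations is $M_ia$, whereas it wants its own effect $E_ia$. The residual measures the difference.

**Definition 3.2 (Interference Radius).** Let

$$r_K(s)^2:=\inf\sum_{i=1}^n\Big(\big\|\mathbb E\,R_i^\top R_i\big\|+s^2G_i^2\,\mathbb E\sum_t\|w_i^t\|^2\Big),\tag{4}$$

where the infimum is over random $K$-designs with square-integrable weights. Write $r_K=r_K(0)$, and let $\bar r_K$ be the same quantity for deterministic designs.

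The matrix $M$ obtained by stacking the $M_i$ has rank at most $K-1$, since its rows are combinations of the vectors $x^t-x^K$. If $\Theta$ has an interior point $\theta^\circ$, every matrix of rank at most $K-1$ arises in this way. Indeed, take $x^K=\theta^\circ$ and let short vectors $x^t-\theta^\circ$ span its rows. For $d=1$ this gives

$$\bar r_K^2=\inf_{\operatorname{rank}M\le K-1}\ \sum_{i,j}G_i^2\varepsilon_i^2\,p_{ij}\,(M-I)_{ij}^2.\tag{5}$$

For $K=1$ all weights vanish, so $r_1(s)=\bar r_1=\Gamma$.

### 3.1 A Lower Bound for All Algorithms

A lower bound requires the constraints to leave the equilibrium room to move. Let $U$ be the linear space parallel to the affine hull of $\Theta$, and let $\Pi$ be the orthogonal projector onto $U$. We say that $\Theta$ has *room* $\omega>0$ if the following hold.

1. $E_i\Pi E_i^\top\succeq\omega^2I$ for all $i$.
2. There is $\theta^\circ$ such that $\theta^\circ-\Pi z/\mu\in\Theta$ whenever $\|z_i\|\le G_i\varepsilon_i\sqrt{p_{ii}}$ for all $i$.

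For example, $\Theta$ has room $1$ if it contains a product of balls of radii $G_i\varepsilon_i\sqrt{p_{ii}}/\mu$.

**Theorem 3.3.** *Suppose that $\Theta$ has room $\omega$. For every algorithm with $K$ deployments and batch size $N\le\infty$, the worst-case error over separable location games satisfying Assumptions 2.1–2.3 is at least*

$$\frac{\omega\,r_K(s)}{16\,\mu\sqrt{\ln(34n)}}.$$

*If $N=\infty$ and the algorithm is deterministic, it is at least $\omega\,\bar r_K/\mu$.*

The proof is in Appendix B. The hard games have $\kappa=1$ and a known PSE, so the bound measures only the cost of moving from the PSE to the NE. For $K=1$ and $\omega=1$, it shows that (3) is sharp.

### 3.2 The Lower Bound for Prescribed Costs

The obstruction is not specific to separable costs. It appears for any costs whose equilibrium is interior, once the performative effect is weak.

**Proposition 3.4.** *Fix costs $J_i$ with Lipschitz gradients such that $\theta\mapsto(\nabla_{\theta_i}J_i(\xi_i;\theta))_i$ is strongly monotone, uniformly in $\xi$. Fix square-integrable $\zeta_i$. Suppose that $F^0(\theta):=(\mathbb E\nabla_{\theta_i}J_i(\zeta_i;\theta))_i$ is $L$-Lipschitz and vanishes at an interior point $\theta^\circ$ of $\Theta$, and that $\beta_i:=\mathbb E\nabla_\xi J_i(\zeta_i;\theta^\circ)\ne0$.*

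*Let $e_K(\lambda)$ be the minimax error with $K$ deployments and $N=\infty$, over the maps $\xi_i=\zeta_i+A_i(\theta-\theta^\circ)$ with influence matrix $P$ and sensitivities $\lambda\varepsilon_i$. Then, with $G_i:=\|\beta_i\|$ in (4),*

$$\liminf_{\lambda\downarrow0}\frac{e_K(\lambda)}{\lambda}\ge\frac{r_{K+1}}{16L\sqrt{\ln(34n)}}.$$

The proof is also in Appendix B.

## 4 Computation of the NE

### 4.1 Algorithm Development

Retraining supplies the first term of (2), and a design supplies the second. For nonlinear maps, we shrink the design toward the current iterate, where the maps are nearly affine. Every deployed point is a convex combination of feasible points, so no constraint is ever violated.

**Algorithm 1** Retraining with Designed Experiments

1. Choose $\theta^0\in\Theta$, a random $K$-design, and $h\in(0,1]$.
2. **for** $\ell=0,\dots,T-1$ **do**
3. Draw a fresh design. Deploy $\theta^\ell$ and the points $y^t=(1-h)\theta^\ell+hx^t$, $t=1,\dots,K$.
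4. Player $i$ forms $\hat F_i=\nabla_{\theta_i}f_i(\theta^\ell,\theta^\ell)+h^{-1}\sum_tw_i^tf_i(y^t,\theta^\ell)$.
5. Set $\theta^{\ell+1}=\operatorname{Proj}_\Theta\big(\theta^\ell-\mu L^{-2}\hat F\big)$.
6. **end for**, and output $\theta^T$.

Step 4 uses only player $i$'s own data. The projection in Step 5 requires communication but no deployment.

In a location game, one experiment is enough. Deploy $x^1,\dots,x^K$ once, record the sample means $\bar\xi_i^t$, and set $\hat B_i=\sum_tw_i^t(\bar\xi_i^t)^\top$. This estimates $B_i:=E_iA_i^\top$. Each iteration then deploys only $\theta^\ell$, and $\hat F_i$ is the batch average of $\nabla_{\theta_i}J_i+\hat B_i\nabla_\xi J_i$.

### 4.2 Performance Analysis

For a location game, let $\varsigma^2$ bound the total variance of the one-sample gradient $(\nabla_{\theta_i}J_i+B_i\nabla_\xi J_i)_i$, uniformly on $\Theta$.

**Theorem 4.1.** *Suppose that Assumptions 2.1–2.3 hold. Let $0<\delta<D$ and $T=\lceil2\kappa^2\ln(2D/\delta)\rceil$. The design and $h$ can be chosen from the known parameters so that the following hold.*

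*(a) If $N=\infty$, Algorithm 1 uses $(K+1)T$ deployments and has error at most $2r_K/\mu+\delta$.*

*(b) In a location game, the variant above uses $K+T$ deployments and has error at most*

$$\frac2\mu\Big(\sqrt q\,r_K(s)+\frac{\varsigma}{\sqrt N}\Big)+\delta.$$

*(c) In a separable location game, the bound in (b) holds with $\varsigma=0$ and only $K$ deployments.*

*If $N=\infty$, deterministic algorithms attain the same bounds with $\bar r_K$ in place of $r_K$.*

The proof is in Appendix C. Let $\mathcal E_K$ be the minimax error with $K$ deployments and $N=\infty$, over all games satisfying Assumptions 2.1–2.3. Let $\bar{\mathcal E}_K$ be its deterministic counterpart. Theorems 3.3 and 4.1 give the main result.

**Corollary 4.2.** *For every influence matrix, every $\Theta$ with room $\omega$, and every $K\ge1$,*

$$\mathcal E_K\ge\frac{\omega\,r_K}{16\mu\sqrt{\ln(34n)}},\qquad\mathcal E_{(K+1)T}\le\frac{2r_K}\mu+\delta,$$

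$$\bar{\mathcal E}_K\ge\frac{\omega\,\bar r_K}{\mu},\qquad\bar{\mathcal E}_{(K+1)T}\le\frac{2\bar r_K}\mu+\delta.$$

For separable location games, the upper and lower bounds hold at the same $K$ and for every batch size.

## 5 Evaluation on Influence Networks

We now compute the interference radius. In Sections 5.1–5.3, $\Theta$ contains a cube $\theta^\circ+[-\rho,\rho]^{nd}$ with $\rho>0$. The letters $c,C$ denote positive absolute constants. The proofs are in Appendices D and E.

### 5.1 A Design for Every Network

Let $p_{i,(m)}$ be the $m$th largest of the weights $p_{ij}$, $j\ne i$, with $p_{i,(n)}=0$. Consider the design in which all players perturb independently, and each regresses out its $m-1$ strongest influencers.

**Proposition 5.1.** *For $1\le m\le n$ and $K\ge md+5$,*

$$r_K(s)^2\le\frac{d}{K-md-4}\sum_iG_i^2\Big(\varepsilon_i^2\,p_{i,(m)}+\frac{Cs^2\ln(Knd)}{\rho^2}\Big),$$

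$$\bar r_K^2\le\frac{d^2}{K-md-4}\sum_iG_i^2\varepsilon_i^2\sum_{l\ge m}p_{i,(l)}.$$

*If $p_{ij}=1/n$, the products $G_i\varepsilon_i$ are equal, and $1\le K\le nd/2$, then $r_K^2\ge\Gamma^2/(4\lceil2K/d\rceil)$ and $\bar r_K^2\ge\Gamma^2/2$.*

In the homogeneous case, $r_K$ therefore has order $\Gamma\min\{1,\sqrt{d/K}\}$ for $K\le nd/2$, whatever the number of players. Deterministic algorithms gain at most a constant factor over (3) in this range.

### 5.2 Almost All Networks

Let $d=1$ and $G_i\varepsilon_i=\gamma$ for all $i$. Fix a self-weight $\pi_0$ and cross-weights $\pi_1\ge\dots\ge\pi_{n-1}\ge0$, with total sum one. Put $\pi_l=0$ for $l\ge n$, and $\bar\pi_m=\sum_{l\ge m}\pi_l$. Each player independently assigns the cross-weights to the other players in a uniformly random order.

**Theorem 5.2.** *With probability at least $1-1/n$, the following holds for all $K\ge8$, where $m_-=\lfloor K/4\rfloor$ and $m_+=\lceil CK\ln^3n\rceil$:*

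$$c\min\Big\{\pi_0,\frac{\pi_{m_+}}K\Big\}\le\frac{r_K^2}{n\gamma^2}\le\min\Big\{\pi_0,\frac{4\pi_{m_-}}K\Big\},$$

$$c\min\Big\{\pi_0,\frac{\bar\pi_{m_+}}K\Big\}\le\frac{\bar r_K^2}{n\gamma^2}\le\min\Big\{\pi_0,\frac{4\bar\pi_{m_-}}K\Big\}.$$

The design of Section 5.1 is thus optimal on almost every network, up to a factor $O(\log^3n)$ in the number of deployments.

For example, let each player have $\Delta$ random influencers, with $\pi_0=\dots=\pi_\Delta=1/(\Delta+1)$. For $8\le K\le c\Delta/\ln^3n$, we get $r_K\asymp\Gamma/\sqrt K$ and $\bar r_K\asymp\Gamma$. Both radii vanish for $K\ge\Delta+6$, by Proposition 5.1. Until the budget nearly reaches the degree, the PSE guarantee (3) is minimax optimal among deterministic algorithms, up to a constant.

### 5.3 The Exact Threshold

Structured networks can behave very differently. Let $\operatorname{mr}(P)$ be the least rank of a real $nd\times nd$ block matrix with $M_{ii}=I_d$, and with $M_{ij}=0$ whenever $j\ne i$ and $p_{ij}>0$. For $d=1$, this is the minrank (Haemers, 1978) of the complement of the influence graph. It is also the length of the shortest real linear index code in which each receiver already knows the messages of the players who do not influence it (Bar-Yossef et al., 2011).

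**Theorem 5.3.** *Suppose that $\varepsilon_ip_{ii}>0$ for all $i$, and let $s\downarrow0$ with everything else fixed. If $K>\operatorname{mr}(P)$, then $r_K(s)=O(s)$. If $K\le\operatorname{mr}(P)$, then $r_K(s)=\Omega(s^b)$ for some $b<1$.*

*Consequently, if $\Theta$ has positive room and $\sigma>0$, then $K$ deployments suffice to learn the NE of separable location games at the rate $N^{-1/2}$ if and only if $K\ge\operatorname{mr}(P)+1$.*

Deciding whether the real minrank of a graph is at most three is NP-hard (Peeters, 1996). Hence so is deciding whether four deployments achieve this rate. The next example shows that the minrank cannot be replaced by the degree or the chromatic number.

**Proposition 5.4.** *Let $d=1$, let $4$ divide $k$, and label $n=2^k$ players by the vectors $v_i\in\{\pm1\}^k$. Let row $i$ of $P$ be uniform on $i$ and the $\Delta=\binom k{k/2}$ players with $v_j\perp v_i$. Let the products $G_i\varepsilon_i$ be equal.*

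*(a) $\operatorname{mr}(P)\le\log_2n$, so $\bar r_K=0$ for $K=\log_2n+1$.*

*(b) Every partition of the players into groups with no influence between distinct members has at least $n^c$ groups.*

*(c) If the sequences $(x_j^t)_{t\le K}$ are i.i.d. across players and $2K\le\Delta+1$, the objective in (4) is at least $\Gamma^2/(4K)$ for every choice of weights.*

### 5.4 Binding Coupled Constraints

Equality constraints restrict the experiments that can be run.

**Proposition 5.5.** *For every $\Theta$ and $K$,*

$$r_K^2\ge\sum_i\max\big\{\|E_ia\|^2:\ a\in U^\perp,\ a=W_i^{1/2}u,\ \|u\|\le1\big\},$$

*with equality when $K>\dim U$.*

For example, let $d=1$ and let the only equality constraint be market clearing, $\sum_j\theta_j=\text{const}$. The right side is then $\sum_iG_i^2\varepsilon_i^2/\sum_jp_{ij}^{-1}$, where $1/0=\infty$. When all $\varepsilon_ip_{ii}>0$ and $\Theta$ has positive room, the NE can be learned to arbitrary accuracy exactly when every player has a trading partner who does not influence its data.

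**Conclusions:** The PSE–NE bound is the first term of a sequence of low-rank approximation errors, and this sequence determines the deployment complexity of the NE. We have not shown that the factors $\sqrt{\log n}$ and $T$ in Corollary 4.2 are necessary. Our finite-sample upper bounds are for location games, and Theorem 5.2 is for scalar decisions.

## A Related Work

Correcting the retraining gradient by an estimated performative term goes back to Izzo et al. (2021). Estimating a location family before optimizing is due to Miller et al. (2021), and Narang et al. (2023) developed related methods for games. Algorithm 1 follows this line, with an optimal experiment as the new component. Payoff-based methods (Bravo et al., 2018; Ba et al., 2021; Tatarenko and Kamgarpour, 2025) use independent perturbations. Theorem 5.2 and Proposition 5.4 show that such perturbations, combined with regression, are nearly optimal on most networks and exponentially wasteful on some.

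Measuring own effects amounts to estimating the diagonal of a Jacobian. Coloring methods for sparse Jacobians and diagonals appear in Curtis et al. (1974) and Tang and Saad (2012), and random probing appears in Bekas et al. (2007). The design in Proposition 5.1 is the Gaussian least-squares estimator of Amsel et al. (2024). They also prove worst-case lower bounds for approximating dense matrices by sparse ones. Musco and Ramesh (2026) obtain pattern-dependent bounds for recovering all entries of a sparsity pattern. In our problem only the diagonal is wanted, and the other entries are nuisance parameters.

The link between interference alignment and index coding is known in wireless communication (Jafar, 2014). Golovnev et al. (2017) and Alon et al. (2020) bound the rank of matrices that vanish exactly on the edges of a random graph. Their zero-pattern counts do not apply to the approximate fit in (5). Lemma D.1 handles it, at the price of two more logarithmic factors. Its proof combines the reweighting lemma of Cohen et al. (2015) with counting after a random projection, an idea used for margin bounds by Ben-David et al. (2002).

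The deterministic part of Lemma B.1 is the classical argument that adaptivity does not help for linear problems (Traub et al., 1988). The use of Gaussian priors against randomized algorithms follows Heinrich (1992).

## B Lower Bounds on the Distance to the NE

Both lower bounds reduce to the following *linear experiment*. The unknowns are $c_i\in\mathbb R$ and $a_i=W_i^{1/2}u_i$ with $\|u_i\|\le1$. A query $x^t\in\Theta$ returns

$$y_i^t=c_i+a_i^\top x^t+sG_i\eta_i^t,\qquad i=1,\dots,n,$$

with independent standard normal $\eta_i^t$. The target is $\Pi z$, where $z_i=E_ia_i$.

**Lemma B.1.** *Suppose that $E_i\Pi E_i^\top\succeq\omega^2I$ for all $i$. Every procedure with $K$ queries estimates $\Pi z$ with worst-case root-mean-square error at least $\omega r_K(s)/(16\sqrt{\ln(34n)})$. If $s=0$ and the procedure is deterministic, the error is at least $\omega\bar r_K$.*

**Proof of Theorem 3.3.** Take scalar data, padded with zeros if $q>1$, and independent across players. Let

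$$J_i(\xi_i;\theta)=\tfrac\mu2\|\theta_i-\theta_i^\circ\|^2+G_i\xi_i,\qquad\mathcal D_i(\theta)=\mathcal N\big((c_i+a_i^\top\theta)/G_i,\ \sigma^2\big).$$

The distance between $\mathcal D_i(\theta)$ and $\mathcal D_i(\theta')$ is $|a_i^\top(\theta-\theta')|/G_i\le\|W_i^{1/2}(\theta-\theta')\|/G_i$. This is Assumption 2.1. Assumption 2.2 holds with $\Lambda=0$, and Assumption 2.3 holds because $F(\theta)=\mu(\theta-\theta^\circ)+z$.

We have $\|z_i\|\le G_i\varepsilon_i\sqrt{p_{ii}}$, so $\theta^\circ-\Pi z/\mu$ is feasible. At this point $F=(I-\Pi)z$ is orthogonal to $U$, so the point is $\theta^{\rm ne}$.

A batch is equivalent to its mean together with residuals that are independent of the mean and whose law is known. The mean, multiplied by $G_i$, is $y_i^t$. Hence $\mu(\theta^\circ-\hat\theta)$ is an estimator of $\Pi z$ in the linear experiment, and Lemma B.1 applies. ∎

**Proof of Proposition 3.4.** Here $\Pi=I$. Take $A_i=\lambda\beta_ia_i^\top/\|\beta_i\|^2$, which has sensitivity $\lambda\varepsilon_i$. With $\xi_i=\zeta_i+A_i(\theta-\theta^\circ)$,

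$$F_i(\theta)=\mathbb E\nabla_{\theta_i}J_i(\xi_i;\theta)+\lambda z_i\,\frac{\beta_i^\top\mathbb E\nabla_\xi J_i(\xi_i;\theta)}{\|\beta_i\|^2}.$$

Since the gradients are Lipschitz, $F(\theta)=F^0(\theta)+\lambda z+O(\lambda\|\theta-\theta^\circ\|)$, uniformly in the $u_i$. The second term, and the dependence of $\xi_i$ on $\theta$, lower the monotonicity constant by only $O(\lambda)$.

For small $\lambda$ it follows that $\theta^{\rm ne}=\theta^\circ+O(\lambda)$ is interior. Thus $F(\theta^{\rm ne})=0$ and $F^0(\theta^{\rm ne})=-\lambda z+O(\lambda^2)$. We may assume $\hat\theta\in\Theta$, since projecting reduces the error. Then $\hat z=-F^0(\hat\theta)/\lambda$ satisfies

$$\|\hat z-z\|\le L\|\hat\theta-\theta^{\rm ne}\|/\lambda+O(\lambda).$$

The deployments reveal only the numbers $a_i^\top(x^t-\theta^\circ)$. These are available in the noiseless linear experiment with one extra query at $\theta^\circ$. Apply Lemma B.1 with $K+1$ queries and let $\lambda\to0$. ∎

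### B.1 Proof of Lemma B.1

**Deterministic procedures.** Run the procedure with all answers equal to zero, and let $x^1,\dots,x^K$ be its queries. Let $Q_i$ be the orthogonal projector onto the complement of $\operatorname{span}_t\{W_i^{1/2}(x^t-x^1)\}$. The rows of $M_iW_i^{1/2}$ can be chosen freely in this span. Hence there are weights with

$$R_i=-E_iW_i^{1/2}Q_i.\tag{A1}$$

Choose $u_i$ in the range of $Q_i$ with $\|u_i\|\le1$ and $\|E_iW_i^{1/2}u_i\|=\|R_i\|$. For any signs, the instance $a_i=\pm W_i^{1/2}u_i$, $c_i=-a_i^\top x^1$ answers zero to all these queries, so the output is the same. Under independent uniform signs, the mean squared error is at least

$$\mathbb E\|\Pi z\|^2=\sum_iz_i^\top E_i\Pi E_i^\top z_i\ge\omega^2\sum_i\|R_i\|^2\ge\omega^2\bar r_K^2.$$

**Randomized procedures.** Write $r=r_K(s)$, and assume $r>0$.

*Step 1: a least favorable covariance.* For positive semidefinite matrices $S_i$ of trace at most one, put

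$$\psi_i^2:=\operatorname{tr}(R_iS_iR_i^\top)+s^2G_i^2\sum_t\|w_i^t\|^2.$$

For a finitely supported random design, the maximum of $\mathbb E\sum_i\psi_i^2$ over $(S_i)$ is the objective in (4), so it is at least $r^2$. This expectation is affine in $(S_i)$, which ranges over a compact convex set. It is also affine in the moments $(\mathbb ER_i^\top R_i,\ \mathbb E\sum_t\|w_i^t\|^2)_i$, which range over a finite-dimensional convex set. The minimax theorem gives a single $(S_i)$ such that

$$\sum_i\psi_i^2\ge r^2\quad\text{for every $K$-design.}\tag{A2}$$

*Step 2: the posterior.* Let $\alpha^2=1/(4\ln(34n))$. Draw $u_i\sim\mathcal N(0,\alpha^2S_i)$ and $c_i\sim\mathcal N(0,\tau^2)$ independently, ignoring the constraint $\|u_i\|\le1$ for now. Condition on the random seed of the procedure, and then on its answers one at a time.

Each query is determined by what has already been conditioned on. The posterior is therefore the same as if the realized queries had been fixed in advance. In particular, the $z_i$ are conditionally independent and Gaussian. Their covariances $C_i$ are the error covariances of the best linear estimators, so

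$$\operatorname{tr}C_i=\min_{w_i}\Big\{\alpha^2\operatorname{tr}(R_iS_iR_i^\top)+s^2G_i^2\sum_t\|w_i^t\|^2+\tau^2\Big\|\sum_tw_i^t\Big\|^2\Big\},$$

where the weights need not sum to zero.

Comparison with $w_i=0$ shows that a minimizer has $\|\sum_tw_i^t\|\le G_i\varepsilon_i/\tau$. Subtracting this sum from $w_i^1$ yields a design. The quantity $\psi_i$ is the norm of an affine function of the weights, so it changes by at most

$$\frac{G_i\varepsilon_i}{\tau}\big(\|W_i^{1/2}x^1\|+sG_i\big).$$

This is $O(1/\tau)$ uniformly over transcripts, because $\Theta$ is bounded. By (A2) and $\alpha\le1$, we can fix $\tau$ so that $\sum_i\operatorname{tr}C_i\ge\frac34\alpha^2r^2$ for every transcript.

*Step 3: anti-concentration.* Let $Y$ be the output minus $\Pi z$. Conditionally on the transcript, $Y$ is Gaussian and

$$\mathbb E\|Y\|^2\ge\sum_i\operatorname{tr}(E_i\Pi E_i^\top C_i)\ge\tfrac34\omega^2\alpha^2r^2.$$

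Every Gaussian vector satisfies $\mathbb E\|Y\|^4\le3(\mathbb E\|Y\|^2)^2$. By the Paley–Zygmund inequality, $\|Y\|^2\ge\frac38\omega^2\alpha^2r^2$ with probability at least $1/12$.

*Step 4: restoring the constraint.* If $S_i$ has eigenvalues $\lambda_l$, then

$$\mathbb E\,e^{\|u_i\|^2/(4\alpha^2)}=\prod_l(1-\lambda_l/2)^{-1/2}\le\prod_l2^{\lambda_l/2}\le\sqrt2.$$

So $\Pr(\|u_i\|>1)\le\sqrt2/(34n)\le1/(24n)$. With probability at least $1/24$, the instance is therefore admissible and the event of Step 3 occurs. The worst-case mean squared error is at least $\omega^2\alpha^2r^2/64$, as claimed. ∎

## C Convergence of Algorithm 1

We use two lemmas. Write $\|X\|_{L^2}=(\mathbb E\|X\|^2)^{1/2}$.

**Lemma C.1.** *For every $\theta\in\Omega$, $\nabla_xf_i(\theta,\theta)=W_i^{1/2}u_i$ for some $\|u_i\|\le1$. In a location game, each column of $G_iA_i^\top$ has the same form.*

*Proof.* Assumption 2.1 gives $|f_i(x,\theta)-f_i(x',\theta)|\le\|W_i^{1/2}(x-x')\|$. Hence $a=\nabla_xf_i$ satisfies $|a^\top v|\le\|W_i^{1/2}v\|$ for all $v$. This holds at interior points of $\Omega$, and by continuity everywhere. Thus $a\perp\ker W_i$, so $a=W_i^{1/2}u$ with $u=(W_i^+)^{1/2}a$, where $^+$ denotes the pseudoinverse. Taking $v=W_i^+a$ gives $\|u\|^2\le\|u\|$.

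In a location game, the Wasserstein distance equals $\|A_i(\theta-\theta')\|$. So $G_i\|A_iv\|\le\|W_i^{1/2}v\|$ for all $v$, and the same argument applies to each row of $G_iA_i$. ∎

**Lemma C.2.** *If $\|\hat F-F(\theta^\ell)\|_{L^2}\le e$ at every iteration, then $\|\theta^T-\theta^{\rm ne}\|_{L^2}\le2e/\mu+\delta/2$.*

*Proof.* The map $\theta\mapsto\operatorname{Proj}_\Theta(\theta-\mu L^{-2}F(\theta))$ fixes $\theta^{\rm ne}$. By Assumption 2.3, its Lipschitz constant is at most $(1-\kappa^{-2})^{1/2}\le1-1/(2\kappa^2)$. Therefore

$$\|\theta^{\ell+1}-\theta^{\rm ne}\|_{L^2}\le\Big(1-\frac1{2\kappa^2}\Big)\|\theta^\ell-\theta^{\rm ne}\|_{L^2}+\frac{\mu e}{L^2}.$$

Summing the geometric series gives the bound $D\exp(-T/(2\kappa^2))+2e/\mu$. ∎

**Proof of Theorem 4.1.** (a) Choose a random design whose objective in (4) is at most $(r_K+\mu\delta/8)^2$. Expand $f_i(\cdot,\theta^\ell)$ to first order at $\theta^\ell$. The identity $\sum_tw_i^t=0$ and Lemma C.1 give

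$$\hat F_i-F_i(\theta^\ell)=R_iu_i+\mathrm{rem}_i,\qquad\|\mathrm{rem}_i\|\le\tfrac12h\Lambda D^2\sum_t\|w_i^t\|.$$

The vector $u_i$ depends only on $\theta^\ell$, and the design is fresh. Hence $\mathbb E\|R_iu_i\|^2\le\|\mathbb ER_i^\top R_i\|$. Choose $h$ so that the stacked remainder has $L^2$ norm at most $\mu\delta/8$. Lemma C.2 applies with $e=r_K+\mu\delta/4$.

(b) Because the weights sum to zero,

$$\hat B_i-B_i=(M_i-E_i)A_i^\top+\sum_tw_i^t(\nu_i^t)^\top.$$

The sampling errors $\nu_i^t$ are centered, independent over $t$ and of the design, and have covariance at most $s^2I$. Apply Lemma C.1 to each of the $q$ columns. This bounds $\sum_iG_i^2\,\mathbb E\|\hat B_i-B_i\|_F^2$ by $q$ times the objective in (4).

With $B_i$ in place of $\hat B_i$, the batch average is unbiased for $F(\theta^\ell)$ and has variance at most $\varsigma^2/N$. Using $\hat B_i$ changes block $i$ by at most $G_i\|\hat B_i-B_i\|_F$. For a design close enough to optimal, Lemma C.2 applies with $e=\sqrt q\,r_K(s)+\varsigma/\sqrt N+\mu\delta/4$.

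(c) Here $\hat F_i=\nabla_{\theta_i}\varphi_i(\theta^\ell)+\hat B_i\beta_i$ requires no further data.

Deterministic designs give the last assertion of the theorem. ∎

## D Homogeneous and Random Networks

### D.1 Proof of Proposition 5.1

**Upper bounds.** Let $V\in\mathbb R^{(K-1)\times nd}$ have independent standard normal entries, and let $v_*$ be their largest absolute value. Set $x^K=\theta^\circ$. For $t<K$, let $x^t-\theta^\circ$ be $\rho/v_*$ times row $t$ of $V$.

Let $V_i$ consist of the $md$ columns of $V$ that belong to $i$ and its $m-1$ strongest influencers. Let $H_i$ consist of the $d$ rows of $V_i^+$ that belong to $i$. For $t<K$, take $w_i^t$ to be $v_*/\rho$ times column $t$ of $H_i$, and put $w_i^K=-\sum_{t<K}w_i^t$. Then $M_i=H_iV$, which agrees with $E_i$ on the selected columns.

Each row $\mathbf h$ of $H_i$ has a rotation-invariant law, and $\|\mathbf h\|^{-2}\sim\chi^2_\nu$ with $\nu=K-md\ge5$. Thus

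$$\mathbb E\|\mathbf h\|^2=\frac1{\nu-2},\qquad\mathbb E\|\mathbf h\|^4\le\frac1{(\nu-4)^2},\qquad\mathbb E\langle\mathbf h,\mathbf 1\rangle^4\le3\,\mathbb E\|\mathbf h\|^4.$$

The unselected columns of $V$ are independent of $H_i$. So $\mathbb ER_i^\top R_i$ equals $d/(\nu-2)$ times $W_i$ with the selected blocks set to zero. Its operator norm gives the first term in the bound on $r_K(s)$. Its trace gives the bound on $\bar r_K$, since some realization has $\sum_i\|R_i\|^2\le\mathbb E\sum_i\|R_i\|_F^2$.

Finally,

$$\sum_t\|w_i^t\|^2=\frac{v_*^2}{\rho^2}\sum_{\mathbf h}\big(\|\mathbf h\|^2+\langle\mathbf h,\mathbf 1\rangle^2\big).$$

The Cauchy–Schwarz inequality and $\mathbb Ev_*^4\le C\ln^2(Knd)$ give the noise term.

**Lower bounds.** Here $W_i=(\Gamma^2/n)I$. An $m\times m$ matrix of rank at most $K$ has squared Frobenius distance at least $m-K$ from the identity. Hence

$$\sum_i\|R_i\|^2\ge\frac1d\sum_i\|R_i\|_F^2\ge\frac{\Gamma^2(nd-K)}{nd}\ge\frac{\Gamma^2}2.$$

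For random designs, let $g=\lceil2K/d\rceil\le n$, and form $\lfloor n/g\rfloor\ge n/(2g)$ disjoint groups of $g$ players. For $i$ in a group, let $S_i$ be $1/(gd)$ times the projector onto that group's coordinates. Apply the same rank bound to the group's principal submatrix of $M$. The sum of $\operatorname{tr}(R_iS_iR_i^\top)$ over the group is then at least $\Gamma^2/(2n)$. Now use

$$\|\mathbb ER_i^\top R_i\|\ge\mathbb E\operatorname{tr}(R_iS_iR_i^\top)\qquad(S_i\succeq0,\ \operatorname{tr}S_i\le1)\tag{A3}$$

to obtain $r_K^2\ge\Gamma^2/(4g)$. ∎

### D.2 Proof of Theorem 5.2

Let $\mathcal N_i(m)$ be the first $m$ players in the random order chosen by player $i$.

**Lemma D.1.** *There is an absolute constant $C_0$ such that the following holds with probability at least $1-1/n$. Let $k\ge1$ and $C_0k\ln^3n\le m\le n-1$. Let $M\in\mathbb R^{n\times n}$ have rank at most $k$, and suppose that $|M_{ii}|\ge1/2$ for at least $n/2$ indices. Then*

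$$\sum_i\sum_{j\in\mathcal N_i(m)}M_{ij}^2\ge\frac{nm}{C_0k}.$$

The upper bounds of the theorem follow from $r_K\le\bar r_K\le\Gamma$ and from Proposition 5.1 with $m=\min\{m_-,n\}$, because $K-m-4\ge K/4$.

For the lower bounds, take $C=C_0$ and work on the event of Lemma D.1. We may assume $\pi_{m_+}>0$, so that $m_+\le n-1$. Fix a design and write $Z_m=\sum_i\sum_{j\in\mathcal N_i(m)}M_{ij}^2$. If the diagonal condition of the lemma fails, more than $n/2$ indices have $(M_{ii}-1)^2\ge1/4$. Hence

$$\sum_i(M_{ii}-1)^2\ge\frac n8\qquad\text{or}\qquad Z_m\ge\frac{nm}{C_0K}\ \text{ for all }m_+\le m\le n-1.\tag{A4}$$

Summation by parts gives

$$\gamma^{-2}\sum_i\|R_i\|^2=\pi_0\sum_i(M_{ii}-1)^2+\sum_{m=1}^{n-1}(\pi_m-\pi_{m+1})Z_m.$$

Since $\sum_{m\ge m_+}m(\pi_m-\pi_{m+1})\ge\bar\pi_{m_+}$, (A4) bounds this from below by $n\min\{\pi_0/8,\ \bar\pi_{m_+}/(C_0K)\}$. This proves the bound on $\bar r_K$.

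Next, let $S_i$ be diagonal. Give it the entry $1/2$ at $i$, the entry $\pi_{m_+}/(2m_+\pi_l)$ at the $l$th influencer of $i$ for $l\le m_+$, and zero elsewhere. Its trace is at most one. By (A4), every design satisfies

$$\gamma^{-2}\sum_i\operatorname{tr}(R_iS_iR_i^\top)=\frac{\pi_0}2\sum_i(M_{ii}-1)^2+\frac{\pi_{m_+}}{2m_+}Z_{m_+}\ge n\min\Big\{\frac{\pi_0}{16},\frac{\pi_{m_+}}{2C_0K}\Big\}.$$

Inequality (A3) now gives the bound on $r_K$. ∎

### D.3 Proof of Lemma D.1

We use three published results.

- *Reweighting* (Cohen et al., 2015, Lemma 1). For $v_1,\dots,v_n\in\mathbb R^k$ and $\alpha>0$, there are $\lambda_j\in[0,1]$, at most $k/\alpha$ of them different from $1$, such that $\lambda_j^2v_j^\top H^+v_j\le\alpha$ for all $j$. Here $H=\sum_j\lambda_j^2v_jv_j^\top$.
- *Dimension reduction* (Johnson and Lindenstrauss, 1984). For any $p\ge2$ vectors and $0<\epsilon<1$, some linear map into dimension $O(\epsilon^{-2}\ln p)$ preserves their squared norms up to factors $1\pm\epsilon$.
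- *Sampling* (Hoeffding, 1963, Theorem 4). The expectation of a convex function of a sample sum is no larger without replacement than with replacement.

Taking $C_0$ large ensures $n\ge8k$.

*Step 1: normalization.* Write $M_{ij}=\langle w_i,v_j\rangle$ with vectors in $\mathbb R^k$, and reweight with $\alpha=4k/n$. Set

$$y_j=\alpha^{-1/2}\lambda_j(H^+)^{1/2}v_j,\qquad b_i=\alpha^{1/2}H^{1/2}w_i.$$

Then $\|y_j\|\le1$ and $\langle b_i,y_j\rangle=\lambda_jM_{ij}$. Moreover, $\sum_jy_jy_j^\top$ is $1/\alpha$ times the projector onto the range of $H$, and this range contains every $b_i$.

At least $n/4$ indices satisfy both $\lambda_i=1$ and $|M_{ii}|\ge1/2$. For these, $\|b_i\|\ge1/2$, and we set $x_i=b_i/\|b_i\|$. For the others, set $x_i=0$. The matrix $X_{ij}=\langle x_i,y_j\rangle$ satisfies $|X_{ij}|\le\min\{1,2|M_{ij}|\}$. Each nonzero row has squared norm $n/(4k)$, of which at least $n/(8k)$ lies off the diagonal. Hence

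$$\sum_{i\ne j}X_{ij}^2\ge\frac{n^2}{32k}.$$

Entries smaller than $1/(8\sqrt k)$ in absolute value contribute at most $n^2/(64k)$ to this sum. Let $\mathcal T$ be the set of powers of two in $[1/(16\sqrt n),1]$, so that $|\mathcal T|=O(\ln n)$. Each remaining entry has a level $t\in\mathcal T$ with $|X_{ij}|/2<t\le|X_{ij}|$. Therefore

$$\sum_{t\in\mathcal T}t^2\,\#\{(i,j):i\ne j,\ |X_{ij}|\ge t\}\ge\frac{n^2}{256k}.\tag{A5}$$

*Step 2: there are few level sets.* Fix $t\in\mathcal T$. Apply dimension reduction with $\epsilon=t/8$ to the vectors $x_i$, $y_j$ and $x_i\pm y_j$. The images of $x_i$ and $y_j$ lie in the ball of radius $2$, in a dimension $O(t^{-2}\ln n)$ that depends only on $n$ and $t$. By polarization, their inner products differ from $X_{ij}$ by at most $t/8$.

Round the images to a fixed $(t/32)$-net of this ball. The inner products move by at most another $t/8$. Let $\mathcal A_t$ be the set of pairs $i\ne j$ whose rounded inner product has absolute value at least $3t/4$. Among off-diagonal pairs,

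$$\{|X_{ij}|\ge t\}\subseteq\mathcal A_t\subseteq\{|X_{ij}|\ge t/2\}.\tag{A6}$$

The set $\mathcal A_t$ is determined by $2n$ net points. The net can be chosen with logarithmic size at most the dimension times $\ln(1+128/t)=O(\ln n)$. So $\mathcal A_t$ belongs to a family $\mathcal F_t$, depending only on $n$ and $t$, with $\ln|\mathcal F_t|\le C_1t^{-2}n\ln^2n$.

*Step 3: concentration.* For a fixed set $\mathcal A$ of off-diagonal pairs, let $e_m(\mathcal A)$ count its pairs with $j\in\mathcal N_i(m)$. This is a sum of independent hypergeometric variables, with total mean $m|\mathcal A|/(n-1)$. Comparison with binomial variables gives

$$\mathbb E\exp(-e_m(\mathcal A))\le\exp\Big(-\frac{(1-e^{-1})m|\mathcal A|}{n-1}\Big)\le\exp\Big(-\frac{m|\mathcal A|}{2n}\Big).$$

By Markov's inequality, $e_m(\mathcal A)<m|\mathcal A|/(2n)-u$ has probability at most $e^{-u}$. Take $u=\ln(n^2|\mathcal T||\mathcal F_t|)$, and take a union bound over $t\in\mathcal T$, $\mathcal A\in\mathcal F_t$ and $m<n$. With probability at least $1-1/n$, all of them satisfy

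$$e_m(\mathcal A)\ge\frac{m|\mathcal A|}{2n}-C_2t^{-2}n\ln^2n.\tag{A7}$$

This event does not depend on $M$ or $k$.

*Step 4: summation.* For every real $x$, we have $\sum_{t\in\mathcal T}t^2\mathbf 1\{|x|\ge t/2\}\le\frac{16}3x^2$. Combining this with (A5)–(A7),

$$\frac{16}3\sum_i\sum_{j\in\mathcal N_i(m)}X_{ij}^2\ge\sum_{t\in\mathcal T}t^2e_m(\mathcal A_t)\ge\frac{nm}{512k}-C_3n\ln^3n.$$

The right side is at least $nm/(1024k)$ when $m\ge1024C_3k\ln^3n$. Since $M_{ij}^2\ge X_{ij}^2/4$, the lemma holds for a large enough $C_0$. ∎

## E Structured Networks and Binding Constraints

### E.1 Proof of Theorem 5.3

Under the hypothesis, all $R_i$ vanish exactly when $M$ has the pattern that defines $\operatorname{mr}(P)$. If $K>\operatorname{mr}(P)$, a fixed design realizes such a matrix. Only the noise term of (4) remains, so $r_K(s)=O(s)$.

Now let $K\le\operatorname{mr}(P)$. Fix a closed cube containing $\Theta$, and define

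$$\phi(s)=\inf\sum_i\Big(\|R_i\|_F^2+s^2G_i^2\sum_t\|w_i^t\|^2\Big),$$

where the infimum is over deterministic designs with points in that cube. Inequality (A3) with $S_i=I/(nd)$ gives $r_K(s)^2\ge\phi(s)/(nd)$.

Suppose that $\phi(s)/s^2$ stays bounded along a sequence $s\to0$. Nearly optimal designs then have bounded weights, and their residuals tend to zero. A subsequence converges to a design with all $R_i=0$. Its matrix has rank at most $K-1<\operatorname{mr}(P)$, a contradiction. Hence $\phi(s)/s^2\to\infty$.

The function $\phi$ is semialgebraic, by the Tarski–Seidenberg theorem. A semialgebraic function that is positive near $0^+$ is asymptotic to a positive multiple of a rational power of $s$ (Bochnak et al., 1998). Write this power as $s^{2b}$. Since $\phi(s)/s^2\to\infty$, we have $b<1$.

The statement about learning follows from Theorems 3.3 and 4.1(c), with $s=\sigma/\sqrt N$ and $\delta$ of order $N^{-1/2}$. ∎

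### E.2 Proof of Proposition 5.4

(a) The matrix $M_{ij}=\langle v_i,v_j\rangle/k$ has rank $k$ and the required pattern.

(b) Frankl and Rödl (1987) proved that there is $c>0$ such that, when $4$ divides $k$, a subset of $\{\pm1\}^k$ with no orthogonal pair has at most $2^{(1-c)k}$ elements. Each group is such a subset.

(c) Fix $i$, and choose a set $\mathcal I$ of $2K$ players consisting of $i$ and some of its influencers. Let $\mathcal V\subset\mathbb R^{\mathcal I}$ be spanned by the restrictions of the vectors $x^t-x^K$. The restriction of $M_i$ lies in $\mathcal V$.

The squared distances from the $2K$ coordinate vectors to $\mathcal V$ sum to $2K-\dim\mathcal V\ge K$. By exchangeability, each has expectation at least $1/2$. Apply (A3) with $S_i$ equal to $1/(2K)$ times the projector onto $\mathcal I$. This gives $\|\mathbb ER_i^\top R_i\|\ge G_i^2\varepsilon_i^2p_{ii}/(4K)$. Summing over $i$ completes the proof. ∎

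### E.3 Proof of Proposition 5.5

If $a=W_i^{1/2}u\in U^\perp$, then $M_ia=\sum_tw_i^t(x^t-x^K)^\top a=0$ for every design. Thus $R_iu=-E_ia$, which gives the lower bound.

If $K>\dim U$, choose points whose differences span $U$, and choose the weights as in (A1). The range of $Q_i$ is then $\{u:W_i^{1/2}u\in U^\perp\}$. Hence $\|R_i\|^2$ equals the $i$th maximum in the statement. ∎
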